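# Sharp Worst-Case Rates for Iterative Dyadic Discretization in Superresolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Flinth and Weiss solve total variation problems over measures on $[0,1]^d$ by splitting the dyadic cells that contain violated local maximizers of a dual certificate. Their linear rate requires a smooth data term and a non-degenerate dual solution. We study, for $d\ge2$, what remains when either assumption is dropped. For smooth convex data terms that are bounded below, and polynomial measurement functions ($\mathcal C^4$ suffices if $d\ge3$), the objective error after $k$ iterations is $O(k^{-2/(d-1)})$. A polynomial example with a unique two-spike solution attains this rate. For equality constraints and $\mathcal C^\infty$ measurement functions, the worst-case rate is $k^{-2/d}$: the algorithm can refine nearly the whole cube uniformly, even when a non-degenerate certificate exists. Neither lower bound depends on tie-breaking.

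## I. Superresolution on Adaptive Grids

Suppose that a few point sources in $\Omega=[0,1]^d$ are observed through measurements $A\mu=(\int_\Omega a_j\,d\mu)_{j=1}^m$. A standard way to locate them [3], [5] is to solve

$$\min_{\mu\in\mathcal M(\Omega)}\|\mu\|_{\mathcal M}+f(A\mu),\tag{$\mathcal P$}$$

whose dual is the semi-infinite program

$$\max_{q\in\mathbb R^m,\ \|A^*q\|_\infty\le1}-f^*(-q).\tag{$\mathcal D$}$$

Replacing $\Omega$ by a finite grid $\Omega_k$ gives problems $(\mathcal P_k)$ and $(\mathcal D_k)$, with solutions $\mu_k$ and $q_k$. For $\mathcal C^2$ measurement functions, a uniform grid of $k$ points has error $O(k^{-2/d})$, compare [13].

Flinth and Weiss [10] proposed to refine a dyadic grid only where $|A^*q_k|$ has a local maximum above $1$. They obtained convergence in general, and an eventually linear rate for smooth $f$, a unique sparse solution and a non-degenerate dual solution. The later dyadic method [9] has a linear rate under the same assumptions. So do methods that insert the maximizers themselves into the grid [2], [8], [12]. Exact insertion is a form of the Frank–Wolfe algorithm [7], and for smooth $f$ it retains the rate $O(1/k)$ on degenerate problems. For dyadic refinement, [9] and [10] give no rate in that case.

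It is observed in [10] that the general convergence theorem does not exclude uniform refinement. We ask whether this can really happen, and how much the dyadic rule is guaranteed to gain over a uniform grid. The answer depends on the data term. For smooth $f$ and sufficiently regular measurements, the guaranteed gain is exactly one dimension. In particular, the dyadic rule does not inherit the Frank–Wolfe rate when $d\ge4$. For the constraint $A\mu=b$, there may be no gain at all.

Our upper bounds count cells near degenerate maximizers, as in the cluster problem of global optimization [6]. Like [4], they turn the count into an integral. Nemirovski's slow example for the cutting plane method [11, Ch. XV] exploits unfavorable choices among the solutions of the subproblems. In our examples every $(\mathcal D_k)$ has a unique solution. The slowdown comes instead from spikes that are already well resolved, whose remaining discretization error keeps steering the refinement away from another spike.

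## II. Main Results

Throughout, $d\ge2$ and $a_j\in\mathcal C^2(\Omega)$. Since $\Omega$ is compact, no boundary condition is needed. A *cell of level $j$* is a closed dyadic cube of side $2^{-j}$. The grid $\Omega_k$ consists of the vertices of a finite partition of $\Omega$ into cells, and we write $\eta_k=A^*q_k$.

**Refinement Rule [10]**

1) Let $X_k$ be the set of local maximizers $x$ of $|\eta_k|$ with $|\eta_k(x)|>1$.
2) Split every cell that meets $X_k$ into $2^d$ equal cells.

We consider two kinds of data terms.

- **(S)** $f$ is convex, bounded below, and has an $L$-Lipschitz gradient.
- **(E)** $f$ is the indicator function of $\{b\}$, and $A$ is surjective on $\mathcal M(\Omega_0)$.

In both cases all the problems have solutions, strong duality holds, and $(q_k)$ is bounded (see [8]). Let $(\mu_*,q_*)$ solve $(\mathcal P)$ and $(\mathcal D)$, and put $\eta_*=A^*q_*$. The error

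$$e_k=\min(\mathcal P_k)-\min(\mathcal P)$$

is non-increasing. The letters $c,C$ denote positive constants that do not depend on $k\geq1$.

We begin with a covering argument of a familiar kind, compare [14].

**Theorem II.1.** *Under (S) or (E), $e_k\le Ck^{-2/d}$.*

*Proof.* Fenchel's inequality gives $f(A\mu_*)\ge-\int\eta_k\,d\mu_*-f^*(-q_k)$, and therefore

$$e_k\le\|\mu_*\|_{\mathcal M}(\|\eta_k\|_\infty-1).$$

Call $k$ an *$h$-iteration* if $h^2<e_k\le4h^2$. Then $\|\eta_k\|_\infty\ge1+ch^2$, so a cell $\omega_k$ containing a global maximizer $x_k$ of $|\eta_k|$ is split. Let $H$ be its side. The multilinear interpolant of $\eta_k$ on $\omega_k$ is bounded by $1$ in modulus, so the interpolation error bound yields

$$ch^2\le H^2\max_{i,j}\sup_{\omega_k}|\partial_{ij}\eta_k|.\tag{1}$$

Thus $H\ge ch$. No cell is split twice, so there are $O(h^{-d})$ $h$-iterations. Summing over $h,2h,4h,\dots$ shows that $e_k>h^2$ for only $O(h^{-d})$ indices. $\square$

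Call a dual solution *non-degenerate* if $|\eta_*|=1$ only on the support of $\mu_*$, and $|\eta_*|$ has a negative definite Hessian there. Such certificates are the usual tool for proving exact recovery. Under (E), their existence does not improve Theorem II.1.

**Theorem II.2.** *For every $d\ge2$ and $\epsilon>0$ there are an instance of (E) with $\mathcal C^\infty$ measurement functions, a uniform initial grid, and a box $B\subset\Omega$ of volume at least $1-\epsilon$, such that:*

1) *$(\mathcal P)$ has a unique solution, which is atomic, and $(\mathcal D)$ has a non-degenerate solution.*
2) *Every $(\mathcal D_k)$ has a unique solution, and $|X_k|$ is bounded.*
3) *At every iteration, the levels of the cells in $B$ differ by at most one, and they tend to infinity with $k$.*
4) *$e_k\ge ck^{-2/d}$ for all $k\ge1$.*

The proof is given in Section III-B.

### A. Smooth Data Terms Gain One Dimension

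**Theorem II.3.** *Assume (S). If $d\ge3$ and the $a_j$ are $\mathcal C^4$, or if $d=2$ and the $a_j$ are polynomials, then*

$$e_k\le Ck^{-2/(d-1)},\qquad\|q_k-q_*\|_2\le Ck^{-1/(d-1)}.$$

*If $d=2$ and the $a_j$ are $\mathcal C^r$ with $r\ge4$, then $e_k\le Ck^{-2+2/(r-1)}$.*

Neither uniqueness of $\mu_*$ nor non-degeneracy is assumed. The exponent $2/(d-1)$ is optimal.

**Theorem II.4.** *For every $d\ge2$ there are $d+2$ polynomial measurement functions, a data term $f=\frac12\|\cdot-b\|_2^2$ and a uniform initial grid with the following properties. The solution of $(\mathcal P)$ is unique and consists of two interior spikes, $|X_k|\le2^{d-1}+1$ for all $k$, and*

$$e_k\ge ck^{-2/(d-1)}\qquad(k\ge1).$$

This example, built in Section III-A, satisfies every hypothesis of the linear convergence theorem in [10] except non-degeneracy.

**Remark 1.** *The upper bounds use only that a cell containing a global maximizer is split. They therefore also hold for the rule that splits this cell alone, and for implementations that split additional cells.*

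**Remark 2.** *The lower bounds concern the stated rule in exact arithmetic, on operators built for the purpose. They make no claim about typical Fourier or Gaussian data, or about the largest-cell-first method of [9].*

The proof of Theorem II.3 needs an elementary estimate in the spirit of quantitative Sard theory [15].

**Lemma II.5.** *Let $p\ge2$, $\|g\|_{\mathcal C^p[0,1]}\le K$ and $\theta=1/(p-1)$. Then for all $y>0$,*

$$\int_{\{|g|\le y\}}|g'|^{1+\theta}\,dt\le C(p,K)\,y.$$

*For polynomials this holds with $\theta=0$ and a constant depending only on the degree.*

*Proof.* By the area formula, it suffices to bound $\sum|g'(t)|^\theta$ over the solutions of $g(t)=v$ with $g'(t)\ne0$, uniformly in $v$. This is immediate for polynomials with $\theta=0$, and also when there are fewer than $p$ solutions.

Otherwise, take any finite list $t_1<\dots<t_N$ of $N\ge p$ solutions. Each $t_i$ belongs to a block of $p$ consecutive entries, spanning an interval $I_i$. By Rolle's theorem, each of $g',\dots,g^{(p-1)}$ vanishes somewhere in $I_i$. Hence $|g'(t_i)|\le K|I_i|^{p-1}$. Since $\sum|I_i|\le2p$, the sum is at most $2pK^\theta$. $\square$

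*Proof of Theorem II.3.* The function $f^*$ is $1/L$-strongly convex, and $q_*$ is feasible for $(\mathcal D_k)$. Therefore

$$\|q_k-q_*\|_2^2\le2Le_k.\tag{2}$$

At an $h$-iteration, this gives $\|\eta_k-\eta_*\|_{\mathcal C^2}\le Ch$. We again count the cells $\omega_k$.

*Step 1: Discarding cells.* Fix a small $c_0>0$. There are $O(h^{-d/2})=O(h^{1-d})$ cells of side $H\ge c_0h^{1/2}$. There are $O(h^{1-d})$ cells of side $H\ge ch$ that touch $\partial\Omega$. We discard both families.

For a remaining cell $\omega=\omega_k$, let $\Lambda=\max_{i,j}\sup_\omega|\partial_{ij}\eta_*|$. If $c_0$ is small, (1) gives

$$\Lambda\ge ch^2/H^2,\qquad\text{hence}\qquad\Lambda\ge ch\quad\text{and}\quad\Lambda\ge c\,c_0^{-4}H^2.\tag{3}$$

Moreover $\nabla\eta_k(x_k)=0$, so $|\nabla\eta_*|\le C(h+\Lambda H)$ on $\omega$.

*Step 2: From cells to volume.* Choose $i,j$ attaining $\Lambda$. On $\omega$, the $\mathcal C^2$ function $\partial_{ij}\eta_*$ is within $CH^2$ of an affine function, and $CH^2\le\Lambda/8$ by (3) for small $c_0$. An affine function retains half of its maximal modulus on a corner subcube of side $H/4$. On that subcube, $|\partial_{ij}\eta_*|\ge7\Lambda/16-\Lambda/8\ge\Lambda/4$.

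Let $\lambda\in2^{\mathbb Z}$ satisfy $\lambda\le\Lambda<2\lambda$, and define

$$S_\lambda(y)=\bigcup_{i,j}\{|\partial_i\eta_*|\le y,\ \ \lambda/4\le|\partial_{ij}\eta_*|\le2\lambda\}.$$

Cells of equal side have disjoint interiors. The number of remaining cells with given $(H,\lambda)$ is therefore at most $CH^{-d}\,|S_\lambda(C\max(h,\lambda H))|$.

Apply Lemma II.5 to $\partial_i\eta_*$ on lines in direction $j$, and integrate over these lines. We obtain

$$\sum_{\lambda\in2^{\mathbb Z}}\lambda^{1+\theta}|S_\lambda(y)|\le Cy,\tag{4}$$

with $\theta=1/(r-2)\le1/2$ for $\mathcal C^r$ functions and $\theta=0$ for polynomials.

*Step 3: Summation.* By (4), the cells with $\lambda H>h$ number at most

$$C\sum_{\lambda\le C}\ \sum_{H>h/\lambda}H^{1-d}\lambda^{-\theta}\le Ch^{1-d}\sum_{\lambda\le C}\lambda^{d-1-\theta}\le Ch^{1-d}.$$

For the other cells we sum over $H\ge ch\lambda^{-1/2}$, as (3) allows, and get at most

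$$Ch^{-d}\sum_{ch\le\lambda\le C}\lambda^{d/2}|S_\lambda(Ch)|\le Ch^{1-d}\max_{ch\le\lambda\le C}\lambda^{d/2-1-\theta}.$$

This is $O(h^{1-d})$ if $d\ge3$ or $\theta=0$, and $O(h^{-1-\theta})$ otherwise. We conclude as in Theorem II.1, and use (2) for $q_k$. $\square$

## III. Construction of the Slow Examples

We write $n=d-1$ and $x=(t,y)\in\mathbb R\times\mathbb R^n$. The initial grid is uniform of width $h_0=2^{-j_0}$, with $j_0$ large.

### A. Proof of Theorem II.4

The certificate $\eta_*$ will equal $1$ on a hyperplane through the first spike. The cell of the second spike will be split at every iteration. The binary digits of its position then decide where on the hyperplane $\eta_k$ is maximal, and we choose them so that these maximizers spread evenly.

**Lemma III.1.** *There is $\zeta\in(0,\frac12)^n$ such that the points $u_\ell=(\operatorname{dist}(2^\ell\zeta_i,\mathbb Z))_{i=1}^n$ have the following property. For every $N\in\mathbb N$, each cube of side $2^{-N}$ contains $u_\ell$ for at most $C$ indices $1\le\ell\le2^{nN}$, where $C$ depends only on $n$.*

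*Proof.* A de Bruijn word of order $N$ contains every word of length $N$ exactly once. By [1], over any alphabet with at least two letters, such a word is a prefix of one of order $N+2$. Hence there is a sequence $s_1s_2\dots$ over $\{0,1\}^n$ whose first $2^{nN}$ blocks of length $N$ are distinct, for every even $N$.

Put $\zeta=\sum_ls_l2^{-l-1}$. For even $N$, the points $2^\ell\zeta\bmod1$ with $1\le\ell\le2^{nN}$ lie in distinct cells of level $N$. Passing to odd $N$, and to distances to $\mathbb Z$, costs a constant factor. $\square$

*Step 1: The instance.* Translate the cube to $[0,1]\times[-\frac12,\frac12]^n$. With $\sigma=3t-\frac32$, let

$$E(t)=\tfrac14(1+\sigma)^2(2-\sigma),\qquad F(t)=1-E(t)=\tfrac14(1-\sigma)^2(2+\sigma).$$

Both take values in $[0,1]$. Their only zeros are double zeros, at $t=\frac16$ and $t=\frac56$ respectively. For $1\le i\le n$ put

$$p_i=y_i^2,\quad D_i=\frac{(y_i-\zeta_i)^2}{2\zeta_i^2},\qquad p_0=\sum_{i=1}^ny_i^4,\quad D_0=-\frac{9(t-\frac56)^2}{p_0(\zeta)}.$$

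With $\kappa=h_0^6$, the measurement functions are

$$a_+=F\Big(1-\frac{E|y|^2}{n}\Big),\quad a_-=E^2\Big(1-\frac{|y-\zeta|^2}{n}\Big),\quad\psi_i=p_i\,(F^5+\kappa ED_i)\quad(0\le i\le n).$$

Take $b=(2,-2,0,\dots,0)$, $\xi_+=(\frac16,0)$, $\xi_-=(\frac56,\zeta)$ and $\mu_*=\delta_{\xi_+}-\delta_{\xi_-}$. Then $q_*=b-A\mu_*=(1,-1,0,\dots,0)$, and $\eta_*=a_+-a_-$ takes values in $[-1,1]$. It equals $1$ exactly on $\Pi=\{t=\frac16\}$, and $-1$ exactly at $\xi_-$. Thus $\mu_*$ is optimal.

Any other solution has the same measurements, with its positive part on $\Pi$ and its negative part at $\xi_-$. Since $\psi_0=p_0$ on $\Pi$ and $\psi_0(\xi_-)=0$, it equals $\mu_*$.

*Step 2: The shape of $\eta_k$.* Until Step 5, constants are independent of $j_0$. Moving the two atoms to the grid shows that $e_0\le Ch_0$. By (2), all $q_k$ are therefore as close to $q_*$ as we wish once $j_0$ is large.

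Write $q_k=(\alpha,-\beta,w_0,\dots,w_n)$ and $\mu_k=\mu^+-\mu^-$. We have $\eta_k=\pm1$ on the support of $\mu^\pm$. From $q_k=b-A\mu_k$ and $\|\mu_k\|_{\mathcal M}\le f(0)$ we get

$$\tfrac12\le\|\mu^\pm\|_{\mathcal M}\le4,\qquad w_i=\int\psi_i\,d\mu^--\int\psi_i\,d\mu^+.\tag{5}$$

Fix a thin open slab $U_+$ around $\Pi$ and a small ball $U_-$ around $\xi_-$. For large $j_0$, we have $\eta_k<1$ outside $U_+$ and $\eta_k>-1$ outside $U_-$.

All measurement functions have zero gradient and diagonal Hessian at $\xi_-$, and the Hessian of $\eta_*$ is positive definite there. So $\eta_k$ is uniformly strongly convex on $U_-$, and

$$\eta_k(\xi_-+\Delta)=-\beta+\sum_lc_l\Delta_l^2+O(|\Delta|^3),\qquad c\le c_l\le C.\tag{6}$$

On $U_+$ we write $\eta_k=\alpha+\varphi(y)-E(t)G(t,y)$, where $\varphi=\sum_{i=0}^nw_ip_i$ and

$$G=\alpha\Big(1+\frac{F|y|^2}{n}\Big)+\beta E\Big(1-\frac{|y-\zeta|^2}{n}\Big)+\sum_{i=0}^nw_ip_i\,(1+F+\dots+F^4-\kappa D_i).$$

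For a thin slab and large $j_0$, the following hold on $U_+$:

$$0.9\le G\le1.5,\qquad G(t,y)-G(t,0)\ge\frac{|y|^2}{2n}-CE(t)|y|,\qquad\tfrac12p_i\le\psi_i\le2p_i.\tag{7}$$

Also $\partial_t(EG)$ has the sign of $t-\frac16$, and $E(t)\ge3E(t')$ whenever $|t-\frac16|\ge2|t'-\frac16|$. In the latter case, for all $y,y'$,

$$E(t)G(t,y)-E(t')G(t',y')\ge E(t').\tag{8}$$

*Step 3: The set $X_k$.* The point $\xi_-$ is never a vertex, and $\eta_k=-1$ at some vertex in $U_-$. Hence $\eta_k(\xi_-)<-1$ and $X_k\cap U_-=\{\xi_-\}$. At iteration $k$, the cell of $\xi_-$ thus has level $\ell=j_0+k$. Put $\delta=2^{-\ell}$, so that $\Omega_k\subset\delta\mathbb Z^d$.

The point of $\delta\mathbb Z^d$ nearest to $\xi_-$ is a vertex, and it minimizes every $\Delta_l^2$ simultaneously. The atoms of $\mu^-$ minimize $\eta_k$ on $\Omega_k$. By strong convexity and (6), their offsets from $\xi_-$ satisfy

$$\Delta_t^2=\delta^2/9+O(\delta^3),\qquad\Delta_i^2=\delta^2u_{\ell,i}^2+O(\delta^3).$$

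At these atoms $F^5=O(\delta^{10})=O(\kappa\delta^4)$. With $\tau=\kappa\delta^2\|\mu^-\|_{\mathcal M}$, we obtain

$$\int\psi_0\,d\mu^-=-\tau(1+O(\delta)),\qquad\int\psi_i\,d\mu^-=\tau\big(\tfrac12u_{\ell,i}^2+O(\delta)\big)\quad(i\ge1).\tag{9}$$

By (5) and (7), $w_0<-\tau/2$ and $w_i\le\tau/4$ for $i\ge1$. In particular $\varphi\le n\tau$.

The local maximizers of $\varphi=\sum_{i\ge1}(w_iy_i^2+w_0y_i^4)$ are the points $(\pm z_1,\dots,\pm z_n)$ with

$$z_i=\sqrt{(w_i)_+/(2|w_0|)},$$

and all of them are global. An atom of $\mu^+$ lies off $\Pi$ and has $\eta_k=1$, so $\alpha+\max\varphi>1$. Consequently

$$X_k=\{\xi_-\}\cup\{(\tfrac16,\pm z_1,\dots,\pm z_n)\}.$$

*Step 4: The refinement along $\Pi$.* Let $J$ be the highest level of a cell meeting $\Pi$ at iteration $k$. Call a cell *central* if it contains $\xi_+$. By the symmetry of $X_k\cap\Pi$, the central cells have a common level $j$. Put $h=2^{-j}$.

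The vertices in $U_+$ lie in $2^{-J}\mathbb Z^d$. Those with $y=0$ lie in $h\mathbb Z^d$, since new ones arise only from splitting central cells. Let $t_j$ be the point of $2^{-j}\mathbb Z$ nearest to $\frac16$. Its distance to $\frac16$ is $h/3$, and all other points of $2^{-j}\mathbb Z$ are at least twice as far.

We prove by induction on $k$ that

$$J\le\max\big(j_0,\tfrac1n\log_2\ell\big)+C,\tag{10}$$

and that iteration $k$ is of one of two types:

- *regular:* $J=j$ and $|z-u_\ell/2|\le C\delta^{1/2}$, with $C$ determined by (9);
- *corrective:* $J=j+1$ and $\max_iz_i<h$.

Assume that all earlier iterations are of these types. A regular iteration raises $J$ by at most one. Among the cells meeting $\Pi$, a corrective iteration splits exactly the central ones, and it leaves $J$ unchanged. Hence $J\in\{j,j+1\}$ now.

To prove (10), let $N$ be the least even integer with $N\ge\max(j_0,\frac1n\log_2\ell)$. Label earlier iterations by their values $\ell'<\ell$. A cell of level at least $N$ can be split only when $\ell'\ge N$.

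Consider the regular iterations with $\ell'\ge N$ whose point $z$ lies in a given cube of side $2^{-N}$. For those with $\ell'\ge2N$, the points $u_{\ell'}$ lie in one cube of side $C2^{-N}$, and $\ell'\le2^{nN}$. For the others, they lie in one cube of side $C2^{-N/2}$, and $\ell'\le2N\le2^{nN/2}$. By Lemma III.1, the total number of these iterations is at most a constant $M$.

Along $\Pi$, the descendants of a non-central cell of level $N$ therefore have level at most $N+M$. Any increase of $J$ beyond $N+M$ requires a regular iteration with $z\in[0,2^{-N}]^n$. Thus $J\le N+2M$, which proves (10).

It follows that $h\ge c\min(h_0,1/\ell)$, and hence

$$\tau/h^6\le Ch_0^2\,4^{-k}(1+k)^6\le Ch_0^2.\tag{11}$$

*Suppose that $J=j$.* Let $(t,y)\in U_+$ be a vertex with $y\ne0$, so that $|y|\ge h$. We compare it with the vertex $(t_j,0)$, using (8) if $t\ne t_j$ and (7) if $t=t_j$. For large $j_0$, (11) gives

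$$\eta_k(t,y)-\eta_k(t_j,0)\le n\tau-ch^4<0.$$

So $\mu^+$ is supported on $\{y=0\}$, where all $\psi_i$ vanish. Now (5) and (9) give $z_i^2=u_{\ell,i}^2/4+O(\delta)$, and the iteration is regular.

*Suppose that $J=j+1$.* We claim that $P=\int\psi_0\,d\mu^+\ge ch^4$. The atoms of $\mu^+$ lie in $\frac h2\mathbb Z^d$, so this is clear if none of them has $y=0$.

Otherwise, compare an atom $(t,0)$ with a vertex $(t_{j+1},y')$ of a cell of level $J$ meeting $\Pi$. Since $t\in h\mathbb Z$, (8) gives

$$0\ge\eta_k(t_{j+1},y')-\eta_k(t,0)\ge\varphi(y')+ch^2.$$

Hence $\sum_i|w_i|\ge ch^2$. On the other hand, $\psi_i\le Ch^{-2}\psi_0$ on the support of $\mu^+$, so $\sum_i|w_i|\le Ch^{-2}P+C\tau$. With (11), the claim follows.

Since $|w_0|\ge P$, we conclude that $z_i^2\le C\tau/h^4<h^2$. The iteration is corrective, and the induction is complete.

*Step 5: The error.* Fix $j_0$. By Fenchel's inequality at $q_*$, the bound $1-\eta_*\ge E$, and (10),

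$$e_k\ge\|\mu_k\|_{\mathcal M}-\int\eta_*\,d\mu_k\ge\int E\,d\mu^+\ge c\,4^{-J}\ge ck^{-2/n}.\qquad\square$$

### B. Proof of Theorem II.2

We first construct certificates that exceed $1$ only in a thin tube. The tube passes through a spike, avoids all vertices, and leads uphill to a prescribed cell. We then add spikes that force the algorithm to select these certificates.

*Step 1: The schedule.* Let $\rho\le\min(\frac18,\frac\epsilon4)$ be a power of two, and take $h_0$ much smaller than $\rho$. Put

$$B=[4\rho,1]\times[0,1]^n,\qquad\xi_0=(t_0,y_0)=(3\rho,\tfrac13,\dots,\tfrac13),\qquad Y=y-y_0.$$

We define targets $x_k=(z_k,y_0+c_k)$, $k\ge0$, in phases $j=j_0,j_0+1,\dots$. The first target of phase $j$ is $\xi_0$. It is followed by one interior point of each cell of level $j$ in $B$, chosen with $c_k\in2^{-j}\mathbb Z^n$.

Let $j_k=j$ for the first target of phase $j$, and $j_k=j+1$ for the others. If the cells containing the targets are split in this order, the cells containing $\xi_0$ have level $j_k$ at iteration $k$. Set

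$$R_k=\operatorname{dist}(y_0,2^{-j_k}\mathbb Z^n)=\tfrac{\sqrt n}{3}2^{-j_k},\qquad\alpha_k=\frac n{n-R_k^2}.$$

*Step 2: The tubes.* Choose smooth non-decreasing functions $\chi(t)$ and $\gamma(t)$ that pass from $0$ to $1$ on $[\rho,2\rho]$ and on $[4\rho-h_0,4\rho]$, respectively. Define

$$T_k(t,y)=1+\frac{4-(t-z_k)^2}{4-(t_0-z_k)^2}\cdot\frac{R_k^2-|Y-\gamma(t)c_k|^2}{n-R_k^2}.$$

The first fraction lies in $[\frac34,\frac43]$ and the second is at least $-1$. So $\chi T_k\ge-\frac13$, and $\chi T_k>1$ only where $|Y-\gamma(t)c_k|<R_k$.

For fixed $t$, the function $T_k$ is strictly concave in $y$ and maximal at $Y=\gamma(t)c_k$. Along this curve, wherever $\chi>0$, the function $\chi T_k$ increases strictly for $t<z_k$ and decreases strictly for $t>z_k$. Hence $x_k$ is its only local maximizer with value above $1$.

Let $W$ be the span of the functions $t^i$, $t^i|Y|^2$, $t^i\gamma Y_l$ and $t^i\gamma^2$, for $0\le i\le2$ and $1\le l\le n$. Let $\phi_1,\dots,\phi_s$ be a basis of the subspace vanishing on $\{t=t_0\}$, and put $\phi_0=1-|Y|^2/n$. Since $T_k\in W$ equals $\alpha_k\phi_0$ on $\{t=t_0\}$,

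$$T_k=\alpha_k\Big(\phi_0+\sum_{p=1}^sv_{k,p}\phi_p\Big),$$

with uniformly bounded vectors $v_k\in\mathbb R^s$. Define also $v_*$ by $\sum_pv_{*,p}\phi_p=-(t-t_0)^2$.

*Step 3: The additional spikes.* On $\mathbb Z^d-(\frac13,\dots,\frac13)$, the quadratic form

$$Q(u)=4(u_1+u_2)^2+(u_1-u_2)^2+\sum_{i\ge3}u_i^2$$

has exactly two minimizers $u^\pm$. Their first two coordinates are $(\frac23,-\frac13)$ and $(-\frac13,\frac23)$, and all other coordinates equal $-\frac13$.

Let $\Gamma$ be smooth, with $\Gamma(0)=1$, $\Gamma'<0$ on $[0,2Q(u^+))$, and $\Gamma=0$ afterwards. For small $h_0$ we can choose $\xi_1,\dots,\xi_s\in h_0(\mathbb Z+\frac13)^d$ such that the functions

$$g_p(x)=\Gamma\big(Q(x-\xi_p)/h_0^2\big)$$

have disjoint supports in $(0,\rho)\times(0,1)^n$.

Since $2^k\equiv(-1)^k\bmod3$, the maximizers of $g_p$ on $2^{-k}h_0\mathbb Z^d$ are

$$x_{p,k}^\pm=\xi_p+(-\tfrac12)^kh_0u^\pm.$$

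They are vertices of the cell of level $j_0+k$ containing $\xi_p$. The values $\lambda_k=g_p(x^\pm_{p,k})>0$ increase strictly to $1$. Put $\lambda_{-1}=0$.

Surround the points $x_{p,k}^\pm$ by pairwise disjoint closed balls on which $\lambda_{k-1}<g_p<\lambda_{k+1}$. On these balls $\nabla g_p\ne0$. Let $b_{p,k}$ be a smooth function supported in the two balls of index $(p,k)$, with $b_{p,k}(x_{p,k}^\pm)=\pm\varepsilon_k$ and $\varepsilon_k>0$.

Let $K$ bound all the numbers $|\alpha_k(v_{k,p}-v_{l,p})|$ and $|v_{*,p}-v_{l,p}|$. We scale the $b_{p,k}$ down until $\|b_{p,k}\|_{\mathcal C^k}\le2^{-k}$ and, on their balls,

$$K|b_{p,k}|<1-g_p/\lambda_{k+1},\qquad K|\nabla b_{p,k}|<|\nabla g_p|.\tag{12}$$

*Step 4: The instance.* For $q=(\alpha,v,\beta)\in\mathbb R\times\mathbb R^s\times\mathbb R^s$, define

$$A^*q=\chi\Big(\alpha\phi_0+\sum_pv_p\phi_p\Big)+\sum_p\Big(\beta_pg_p+\sum_{l\ge0}(v_p-\alpha v_{l,p})\,b_{p,l}\Big).$$

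The series converge in $\mathcal C^\infty$ and vanish to infinite order at $\xi_p$. Let $\mu_*=\sum_{p=0}^s\delta_{\xi_p}$ and $b=A\mu_*$. The dual objective is then $\langle q,b\rangle=\alpha+\sum_p\beta_p$.

To check (E), suppose that $A^*q=0$ on $\Omega_0$. In the region $\chi=1$ there are at least three grid values of $t$ with $\gamma=0$, and at least three with $\gamma=1$. An element of $W$ vanishing on those slices of the grid is zero. So $\alpha=0$ and $v=0$, and evaluation at $x_{p,0}^+$ gives $\beta=0$.

Take $q_*=(1,v_*,1,\dots,1)$. For $t\ge\rho$ we have $\eta_*=\chi\cdot(1-|Y|^2/n-(t-t_0)^2)$. Together with (12), this shows that $|\eta_*|<1$ except at $\xi_0,\dots,\xi_s$. At these points $\eta_*=1$ and its Hessian is negative definite. The vectors $A\delta_{\xi_p}$ are distinct coordinate vectors, so $\mu_*$ is the unique solution. This proves 1).

*Step 5: The run.* We show by induction that the unique solution of $(\mathcal D_k)$ is

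$$q_k=(\alpha_k,\ \alpha_kv_k,\ \lambda_k^{-1},\dots,\lambda_k^{-1}),\qquad\text{and that}\qquad X_k=\{x_k,\xi_1,\dots,\xi_s\}.$$

Assume this for all earlier iterations.

We first check that $q_k$ is feasible. The vertices with $t>\rho$ lie in $2^{-j_k}\mathbb Z^d$. No cell in the slab $4\rho-h_0\le t\le4\rho$ has been split, so $\gamma\in\{0,1\}$ at every vertex. Thus $|Y-\gamma c_k|\ge R_k$ and $|\eta_k|\le1$ at the vertices with $t>\rho$.

At a vertex in the support of $g_p$ we have $g_p\le\lambda_k$, so the vertex lies in no ball of index $l>k$. The coefficient of $b_{p,k}$ in $\eta_k$ is zero, and (12) gives $|\eta_k|<1$ on the balls of index $l<k$. At the other vertices in this support, $\eta_k=g_p/\lambda_k\in[0,1]$. At all remaining vertices $\eta_k=0$.

Next, let $q$ be any feasible point. The constraints at the vertex nearest to $\xi_0$ and at $x_{p,k}^\pm$ imply

$$\alpha\le\alpha_k,\qquad\lambda_k\beta_p+\varepsilon_k|v_p-\alpha v_{k,p}|\le1.$$

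Hence $\langle q,b\rangle\le\alpha_k+s/\lambda_k$, with equality only for $q=q_k$.

It remains to identify $X_k$. By Step 2, its only point with $t>\rho$ is $x_k$. For $t\le\rho$, we have $|\eta_k|>1$ only where some $g_p>0$. There, by (12), $\nabla\eta_k$ vanishes only at $\xi_p$, which is a local maximizer of value $1/\lambda_k>1$. This completes the induction and proves 2).

The algorithm therefore follows the schedule, which gives 3). Finally, phase $j$ lasts $1+(1-4\rho)2^{jd}$ iterations, so $2^{j_k}\le Ck^{1/d}$ and

$$e_k\ge\alpha_k-1\ge\tfrac19\,4^{-j_k}\ge ck^{-2/d}.\qquad\square$$
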